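# Vanishing Sparsity Error for Approximate Belief Points in POMDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Point-based value iteration (PBVI) for partially observable Markov decision processes (POMDPs) runs faster when each belief is cut down to $k$ non-zero values. Wray and Zilberstein bound the resulting error by $\Delta(1-\gamma)^{-2}(\delta+2(1-\sigma))$. Here $\Delta$ is the reward range, $\gamma$ the discount factor, $\delta$ the density of the belief set, and $1-\sigma$ the largest discarded mass. We give a randomized variant for finite POMDPs that redraws its sparse beliefs in every sweep and averages their scores. It uses the same order of arithmetic per sweep, but more memory. With high probability, its sparsity error decays as $t^{-1/2}$ in the number of sweeps $t$, up to logarithms. The guarantee of uncompressed PBVI is thus recovered in the limit for every $k\ge1$ and every $\sigma$. We also construct domains in which no support-preserving choice of sparse beliefs achieves this under the usual greedy backup. For that backup we prove upper and lower bounds that match up to constants, for horizons between $4$ and $1/(1-\gamma)$ and in stated ranges of problem size and tail mass.**

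## I. Introduction

Point-based solvers for POMDPs spend much of their time multiplying beliefs by α-vectors. PBVI [1] limits the number of beliefs. The σ-approximation of Wray and Zilberstein [2] also limits the cost of each product: it keeps the $k$ largest entries of a belief and renormalizes them. Their main theorem states that the resulting algorithm, σ-PBVI, has error

$$\epsilon_t\le\frac{\Delta}{(1-\gamma)^2}\big(\delta_B+2(1-\sigma)\big). \tag{1}$$

The second term does not decrease with further computation, and it is large whenever one belief is diffuse.

We propose the *averaged σ-approximation*, which makes this term vanish without raising $k$. It keeps the largest entries of a belief and samples the rest. It then draws each backup from exponential weights on a discounted sum of past scores, and returns a moving average of the α-vectors. One setting of its averaging parameter gives a high-probability bound that is never larger than (1). A second reduces the horizon exponent of the sparsity term from $2$ to $3/2$. A third sends that term to zero. We also determine what can be gained by changing only the sparse beliefs. Table I summarizes the bounds.

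| Sparse beliefs | Backup | Sparsity error divided by $\Delta$ | Result |
|---|---|---|---|
| Top $k$ | Greedy | $2(1-\sigma)/(1-\gamma)^2$ | [2] |
| Top $k$ | Greedy | $h^2(1-\sigma)$ | Prop. 3(i) |
| Drawn once | Greedy | $\tilde O(h^2\eta\sqrt{tD/k})$ | Prop. 3(iii) |
| Redrawn | Greedy | $\tilde O(h^2\eta\sqrt{D/k})$ | Prop. 3(ii) |
| Redrawn | Averaged | $\tilde O(h^{3/2}\eta\sqrt{D/k})+t\gamma^t$ | Prop. 2(b) |
| Redrawn | Averaged, large $t$ | $\tilde O(h^2\eta\sqrt{D/(kt)})+1/t$ | Prop. 2(c) |

TABLE I. Here $h=\min\{t,1/(1-\gamma)\}$, $D$ is the logarithm of the number of candidate backups, and $\eta\le1$ is the largest mass outside a belief's top $\lfloor k/2\rfloor$ entries. The last four rows hold with high probability. Section IV gives the ranges in which the greedy bounds proved here are tight.

The closest bound for sampled point-based backups is that of Monte Carlo value iteration (MCVI) [3]. With $k$ fresh samples per backup, its sampling term has order $\Delta(1-\gamma)^{-2}\sqrt{D/k}$ up to logarithms, and does not decrease with $t$. MCVI needs only a simulator, whereas we use an explicit model, as [2] does. Sampled beliefs have also been analyzed for policy execution [4] and tree search [5].

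Our ingredients have precedents. Treating large probabilities exactly and sampling the others is an established way to reduce variance [6], [7]. Exponential weights come from online learning [8]. Their ability to average errors in MDPs was shown by Azar *et al.* [9] and Vieillard *et al.* [10], and the latter also study moving averages.

Kim and Kurniawati [11] carry error averaging to POMDPs and obtain a $t^{-1/2}$ rate. Their analysis concerns a table of action preferences, uses growing sample sets, and maps each exact posterior to its nearest stored belief. We instead choose both the action and the successor α-vectors through $k$-sparse products, with $k$ fixed. Delecki *et al.* [12] use a softmax within PBVI for a different purpose, robustness to model error.

Section II fixes notation. Section III presents the method and proves the upper bounds. Section IV constructs worst-case domains for greedy backups, and Section V concludes.

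## II. Background

Consider a POMDP $\langle S,A,\Omega,T,O,R\rangle$ with $n$ states, $m$ actions, $z$ observations, and discount factor $\gamma\in(0,1)$. Action $a$ in state $s$ earns $R(s,a)$, leads to $s'$ with probability $T(s,a,s')$, and then emits $\omega$ with probability $O(a,s',\omega)$. Let $\Delta=\max R-\min R>0$.

Adding a constant to the rewards or to the initial value changes no error in (1). We therefore take $R\in[0,\Delta]$, so that the initial α-vector of [2] is zero.

Let $V_u^*$ be the optimal $u$-step value function, which is the maximum of the linear values of all $u$-step plans. Write $[N]=\{1,\dots,N\}$. For a run of $t$ sweeps, put

$$h_u=\sum_{i=0}^{u-1}\gamma^i,\qquad h=\min\Big\{t,\frac1{1-\gamma}\Big\},\qquad w=\Delta h.$$

Every plan with at most $t$ steps has values in $[0,w]$.

### A. Point-Based Backups

Fix beliefs $B=\{b_1,\dots,b_r\}$ and a list $\Gamma=(\alpha_1,\dots,\alpha_r)$. A *decision* $d=(a,(i_\omega)_{\omega\in\Omega})$ consists of an action and one successor index per observation. The set $\mathcal D$ of decisions has logarithmic size

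$$D=\ln|\mathcal D|=\ln m+z\ln r.$$

The backup for $d$ is the vector

$$(H_d\Gamma)(s)=R(s,a)+\gamma\sum_{s',\omega}T(s,a,s')O(a,s',\omega)\,\alpha_{i_\omega}(s').$$

*Greedy PBVI* starts from $\Gamma^0=0$. In sweep $u$ it sets $\alpha_i^u=H_d\Gamma^{u-1}$, where $d$ maximizes $\hat b_i^u\cdot H_d\Gamma^{u-1}$. Ordinary PBVI uses $\hat b_i^u=b_i$, and σ-PBVI uses the renormalized top $k$ entries of $b_i$.

Let $\eta_j(b)$ be the mass of $b$ outside its $j$ largest entries, and let $\eta_j=\max_{b\in B}\eta_j(b)$. Thus $\eta_0=1$ and $\eta_k=1-\sigma$.

Let $X$ be any set of beliefs that contains $B$ and all one-step Bayes successors of points of $B$. For a list of vectors produced in sweep $u$, define

$$\delta=\sup_{x\in X}\min_i\|x-b_i\|_1,\qquad \epsilon_u=\sup_{x\in X}\Big|V_u^*(x)-\max_i x\cdot\alpha_i^u\Big|.$$

Taking $X$ to be the whole simplex gives the quantities in (1). If $B$ is closed under Bayes updates, we may take $X=B$ and $\delta=0$.

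## III. The Averaged σ-Approximation Method

Truncation makes the same mistake in every sweep. Sampling makes each score unbiased, but a greedy choice still favors whichever decision happens to be overestimated. Our method uses sampling to address the first problem and averaging to address the second.

### A. Selection of Sparse Beliefs

Choose a *head size* $j\in\{0,\dots,k\}$ for a belief $b$. If $j=k$, let $\hat b$ be the σ-approximation of $b$. If $j<k$, keep the $j$ largest entries unchanged and set the others to zero. Then draw $k-j$ independent states from the normalized remainder of $b$, and add mass $\eta_j(b)/(k-j)$ at each draw.

For a parameter $\Lambda>0$, define

$$\theta(\Lambda)=\max_{b\in B}\ \min\Big\{\eta_k(b),\ \min_{0\le j<k}\eta_j(b)\sqrt{\tfrac{2\Lambda}{k-j}}\Big\}. \tag{2}$$

A *Λ-draw* of $b$ uses the head size that attains the minimum for $b$ in (2), preferring $j=k$ in a tie. In particular, $\eta_j(b)>0$ whenever $j<k$ is chosen. The choices $j=k$ and $j=0$ show that

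$$\theta(\Lambda)\le\min\big\{1-\sigma,\ \sqrt{2\Lambda/k}\big\}.$$

*Proposition 1 (Correctness):* A Λ-draw $\hat b$ is a belief with at most $k$ non-zero entries, all in the support of $b$. If $j<k$, then for every fixed $\alpha\in[0,w]^n$ and $\beta\in\mathbb R$,

$$\mathbb E\,e^{\beta(\hat b-b)\cdot\alpha}\le e^{\beta^2v/2},\qquad\text{where } v=\frac{w^2\eta_j(b)^2}{4(k-j)}. \tag{3}$$

*Proof:* The first claim follows from the construction. For the second, $(\hat b-b)\cdot\alpha$ is a sum of $k-j$ independent centered variables, each confined to an interval of length $w\eta_j(b)/(k-j)$. By Hoeffding's lemma [13], a centered variable in an interval of length $l$ has moment generating function at most $e^{\beta^2l^2/8}$. Multiplying these bounds gives (3). ■

Algorithm 1 gives the full method. All random draws use fresh randomness.

**Algorithm 1** The averaged σ-approximation for PBVI.

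**Require:** beliefs $B$, budget $k$, number of sweeps $t$, averaging parameter $\rho\in[0,1)$, failure probability $\zeta\in(0,1)$.

1. Set $K=D+\ln(2rt/\zeta)$ and $\Lambda=(1-\rho)K$.
2. For each $b_i$, find its head size $j_i$ from (2). If $j_i<k$, set $\beta_i=\sqrt{2\Lambda/v_i}$, with $v_i$ from (3).
3. Set $Q_i^0=0$ and $\alpha_i^0=\bar\alpha_i^0=0$ for all $i$.
4. For $u=1,\dots,t$ and each $i\in[r]$:
   - Take a Λ-draw $\hat b_i^u$ of $b_i$.
   - Set $Q_i^u(d)=\rho\,Q_i^{u-1}(d)+\hat b_i^u\cdot H_d\Gamma^{u-1}$.
   - If $j_i<k$, draw $d_i^u$ with probability proportional to $e^{\beta_iQ_i^u(d)}$. Otherwise let $d_i^u$ maximize $Q_i^u$.
   - Set $\alpha_i^u=H_{d_i^u}\Gamma^{u-1}$ and $\bar\alpha_i^u=\rho\,\bar\alpha_i^{u-1}+(1-\rho)\alpha_i^u$.
5. Return $\bar\Gamma^t=(\bar\alpha_1^t,\dots,\bar\alpha_r^t)$.

### B. Theoretical Analysis of the Averaged σ-Approximation

We first record how one-step losses accumulate. This is the argument of Pineau *et al.* [1], with slack allowed in each backup.

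*Lemma 1:* Let $\Gamma^0=0,\Gamma^1,\dots,\Gamma^t$ be lists of vectors. Suppose that for all $u\in[t]$, all $i$, and all beliefs $x$,

$$0\le x\cdot\alpha_i^u\le V_u^*(x),\qquad b_i\cdot\alpha_i^u\ge\max_d b_i\cdot H_d\Gamma^{u-1}-\chi_u.$$

Then $\epsilon_t\le\Delta h^2\delta+\sum_{u=1}^t\gamma^{t-u}\chi_u$.

*Proof:* The maximum over $d$ is the exact Bellman backup at $b_i$ of the function $x\mapsto\max_l x\cdot\alpha_l^{u-1}$. All successors of $b_i$ lie in $X$, so

$$V_u^*(b_i)-b_i\cdot\alpha_i^u\le\chi_u+\gamma\epsilon_{u-1}.$$

Take $x\in X$, a nearest $b_i$, and the vector $\alpha^*$ of an optimal $u$-step plan at $x$. Both $\alpha^*$ and $\alpha_i^u$ lie in $[0,w]^n$. Hence

$$x\cdot(\alpha^*-\alpha_i^u)\le b_i\cdot(\alpha^*-\alpha_i^u)+w\delta\le\chi_u+\gamma\epsilon_{u-1}+w\delta.$$

This bounds $\epsilon_u$. Unrolling from $\epsilon_0=0$ proves the claim. ■

An individual backup in Algorithm 1 may be poor, and the vectors $\alpha_i^u$ need not converge. The next lemma shows that their averages nevertheless behave like PBVI on the *true* beliefs.

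*Lemma 2 (One Step Error Bound):* With probability at least $1-\zeta$, for all $i\in[r]$ and $\tau\in[t]$,

$$b_i\cdot\bar\alpha_i^\tau\ge\max_d b_i\cdot H_d\bar\Gamma^{\tau-1}-w\,\theta(\Lambda)-\rho^\tau\Delta.$$

*Proof:* Fix $i$ and $\tau$, and drop the index $i$. For $u\in[\tau]$, put $c_u=\rho^{\tau-u}$, with $0^0=1$, and

$$g_u(d)=b\cdot H_d\Gamma^{u-1},\qquad \xi_u(d)=(\hat b^u-b)\cdot H_d\Gamma^{u-1}.$$

Each $H_d\Gamma^{u-1}$ is the value of a $u$-step plan, so it lies in $[0,w]^n$. Also $Q^\tau(d)=\sum_uc_u(g_u(d)+\xi_u(d))$.

The map $H_d$ is affine, $\Gamma^0=0$, and $(1-\rho)\sum_uc_u=1-\rho^\tau$. Therefore, if $a$ is the action of $d$,

$$(1-\rho)\sum_uc_ug_u(d^u)=b\cdot\bar\alpha^\tau,$$

$$(1-\rho)\sum_uc_ug_u(d)=b\cdot H_d\bar\Gamma^{\tau-1}-\rho^\tau\,b\cdot R(\cdot,a).$$

It thus suffices to show that, except with probability $\zeta/(rt)$,

$$(1-\rho)\sum_uc_u\big(g_u(d)-g_u(d^u)\big)\le w\,\theta(\Lambda)\quad\text{for all }d. \tag{4}$$

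*Case $j=k$.* Here $\hat b$ is fixed, and we use the be-the-leader argument [14]. Since $d^u$ maximizes $Q^u$,

$$\max Q^u\le\hat b\cdot H_{d^u}\Gamma^{u-1}+\rho\max Q^{u-1}.$$

Unrolling gives $\sum_uc_u\,\hat b\cdot(H_d\Gamma^{u-1}-H_{d^u}\Gamma^{u-1})\le0$. The belief $b$ equals $(1-\eta_k(b))\hat b$ plus a non-negative vector of mass $\eta_k(b)$. So the left side of (4) is at most $w\eta_k(b)\le w\theta(\Lambda)$.

*Case $j<k$.* Suppose $Y_u>0$ is determined by the first $u$ sweeps and has conditional mean at most $1$ given the first $u-1$. As $c_u\in[0,1]$, Jensen's inequality gives the same property for $Y_u^{c_u}$. Hence $\mathbb E\prod_uY_u^{c_u}\le1$, and Markov's inequality gives

$$\Pr\Big[\sum_uc_u\ln Y_u>y\Big]\le e^{-y}. \tag{5}$$

Let $W_u=|\mathcal D|^{-1}\sum_de^{\beta Q^u(d)}$, so $W_0=1$. Condition on the first $u-1$ sweeps, and average first over $d^u$ and then over $\hat b^u$. The factor $W_u$ cancels the normalizer of the sampling distribution:

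$$\begin{aligned}
\mathbb E\big[W_ue^{-\beta g_u(d^u)}\big]&=\frac1{|\mathcal D|}\sum_de^{\beta\rho Q^{u-1}(d)}\,\mathbb E\,e^{\beta\xi_u(d)}\\
&\le e^{\beta^2v/2}\,\frac1{|\mathcal D|}\sum_de^{\beta\rho Q^{u-1}(d)}&&\text{by (3)}\\
&\le e^{\beta^2v/2}\,W_{u-1}^{\rho}&&\text{by Jensen.}
\end{aligned}$$

Apply (5) with $Y_u=W_uW_{u-1}^{-\rho}e^{-\beta g_u(d^u)-\beta^2v/2}$ and $y=K-D$. The logarithms of the $W_u$ telescope to $\ln W_\tau$, which is at least $\beta Q^\tau(d)-D$ for every $d$. So, except with probability $e^{D-K}$,

$$\beta Q^\tau(d)-\beta\sum_uc_ug_u(d^u)\le\frac{\beta^2v}{2(1-\rho)}+K\quad\text{for all }d.$$

Next apply (5) with $Y_u=e^{-\beta\xi_u(d)-\beta^2v/2}$ and $y=K$, and take a union bound over $d$. Except with probability $e^{D-K}$,

$$-\beta\sum_uc_u\xi_u(d)\le\frac{\beta^2v}{2(1-\rho)}+K\quad\text{for all }d.$$

Add the last two inequalities and multiply by $(1-\rho)/\beta$. The left side of (4) is then at most

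$$\beta v+\frac{2\Lambda}{\beta}=2\sqrt{2\Lambda v}=w\,\eta_j(b)\sqrt{\frac{2\Lambda}{k-j}}\le w\,\theta(\Lambda).$$

The failure probability is at most $2e^{D-K}=\zeta/(rt)$. ■

The two lemmas yield our main result.

*Proposition 2 (Averaged Error Bound):* For every finite POMDP, belief set $B$, budget $k\ge1$, horizon $t\ge1$, and $\rho\in[0,1)$, the output of Algorithm 1 satisfies, with probability at least $1-\zeta$,

$$\epsilon_t\le\Delta h^2\Big(\delta+\theta\big((1-\rho)K\big)\Big)+\Delta\sum_{u=1}^t\gamma^{t-u}\rho^u. \tag{6}$$

In particular, the following hold on this event for every $0\le j<k$.

(a) If $\rho=0$, then

$$\epsilon_t\le\Delta h^2\Big(\delta+\min\Big\{1-\sigma,\ \eta_j\sqrt{\tfrac{2K}{k-j}}\Big\}\Big).$$

(b) If $\rho=\gamma$, then

$$\epsilon_t\le\Delta h^2\delta+\Delta h^{3/2}\eta_j\sqrt{\tfrac{2K}{k-j}}+\Delta t\gamma^t.$$

(c) If $t\ge2$ and $\rho=1-2(\ln t)/t\ge\gamma$, then

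$$\epsilon_t\le\Delta h^2\Big(\delta+2\eta_j\sqrt{\tfrac{K\ln t}{(k-j)\,t}}\Big)+\frac{\Delta}{t}.$$

*Proof:* Each $\bar\alpha_i^u$ is a convex combination of zero and the values of plans with at most $u$ steps. Rewards are non-negative, so $0\le x\cdot\bar\alpha_i^u\le V_u^*(x)$ for every belief $x$. By Lemma 2, we may apply Lemma 1 to the lists $\bar\Gamma^u$ with $\chi_u=w\theta(\Lambda)+\rho^u\Delta$. This gives (6).

The special cases follow from (2). For (b), use $1-\gamma\le1/h$. For (c), the sum in (6) is at most $t\rho^t\le1/t$. ■

Since $K$ grows only logarithmically in $t$, the bound in (c) tends to $\Delta\delta/(1-\gamma)^2$. This is the bound of [1] for uncompressed beliefs, and it is reached even with $k=1$.

In contrast, the uniform belief is at distance at least $2(1-k/n)$ from every $k$-sparse belief, while truncation moves a point of $B$ by at most $2(1-\sigma)$. Hence $\delta_B+2(1-\sigma)\ge2(1-k/n)$. On the whole simplex, (1) therefore exceeds the trivial bound $\Delta/(1-\gamma)$ whenever $k\le n/2$, however dense $B$ is.

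The returned values are achievable. To earn at least $\bar\alpha_i^t$, follow the plan of $\alpha_i^u$ with probability $(1-\rho)\rho^{t-u}$. Act arbitrarily after that plan ends, and also with the remaining probability $\rho^t$.

The algorithm never enumerates $\mathcal D$. Each score has the form $Q(a)+\sum_\omega Q(a,\omega,i_\omega)$. We draw $a$ with weight $e^{\beta Q(a)}\prod_\omega\sum_le^{\beta Q(a,\omega,l)}$, and then draw the indices $i_\omega$ independently. A sweep takes $O(mzrn^2+mzr^2k)$ arithmetic and sampling operations, the same order as σ-PBVI. The price is memory: we store $O(mzr^2)$ scores and retain the true beliefs for sampling.

### C. Theoretical Analysis of Greedy Backups

One may prefer to leave the solver unchanged, or to compress $B$ only once. A sample that is reused is no longer independent of the α-vectors. We handle this by counting possible decision histories, a technique from adaptive data analysis [15], [16]. Part (ii) below is essentially the MCVI argument [3], with the largest entries kept exactly.

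*Proposition 3 (Greedy Error Bounds):* Run greedy PBVI, breaking ties by a fixed order.

(i) The σ-approximation gives $\epsilon_t\le\Delta h^2(\delta+1-\sigma)$.

(ii) Fresh Λ-draws in every sweep, with $\Lambda=K$, give $\epsilon_t\le\Delta h^2(\delta+\theta(\Lambda))$ with probability at least $1-\zeta$.

(iii) One independent Λ-draw per belief, reused in all sweeps, gives the same guarantee with $\Lambda=K+(t-1)D$.

*Proof:* By Lemma 1, it suffices to bound the loss of each backup at the true belief. For head size $k$, that loss is at most $w\eta_k(b)$, by the first case of Lemma 2 with $\rho=0$. This proves (i).

For a smaller head size and a fixed $\alpha\in[0,w]^n$, inequality (3) and Markov's inequality give

$$\Pr\big[|(\hat b-b)\cdot\alpha|>\sqrt{2\Lambda v}\big]\le2e^{-\Lambda}.$$

If no candidate backup has such a deviation, the greedy choice loses at most $2\sqrt{2\Lambda v}\le w\theta(\Lambda)$. For (ii), condition on earlier sweeps and sum over beliefs, sweeps, and decisions. The failure probability is at most $2rte^{D-\Lambda}=\zeta$.

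For (iii), fix $i$ and condition on the draws for all other beliefs. Then $\Gamma^{u-1}$ is a function of $d_i^1,\dots,d_i^{u-1}$. Every candidate that belief $i$ can ever face thus belongs to a list of at most $te^{tD}$ vectors, and this list does not depend on $\hat b_i$. The failure probability is at most $2rte^{tD-\Lambda}=\zeta$. ■

## IV. Worst-Case Domains

We now examine the limits of greedy backups, first for the σ-approximation and then for arbitrary sparse beliefs.

### A. A Domain for Top-$k$ Truncation

The coefficient $1$ of $1-\sigma$ in Proposition 3(i) cannot be replaced by a smaller absolute constant, for any $k$. Let $b$ put mass $1-\eta$ on one live state and spread $\eta\le1/2$ uniformly over many other live states, the *tail*. Add an absorbing dead state, and let the observation reveal only whether the agent is alive.

A *safe* action redraws a live state from $b$. A *risky* action does the same, except that it kills tail states. Live states earn $1$ and the dead state earns $0$. The risky action adds a bonus $\varepsilon>0$ everywhere. Let $B$ consist of $b$ and the dead belief, so $\delta=0$ for $X=B$.

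With enough tail states, $\hat b$ has tail mass below $\varepsilon(1-\gamma)$. By induction, both beliefs then choose the risky action in every sweep. Compared with always acting safely, the loss at $b$ is

$$h_t-\sum_{u<t}\gamma^u(1-\eta)^u-\varepsilon h_t\ \longrightarrow\ \frac{\gamma\eta}{(1-\gamma)(1-\gamma+\gamma\eta)}$$

as $t\to\infty$ and $\varepsilon\to0$. Here $1-\sigma\le\eta$ and $\Delta\to1$. The limit is asymptotic to $\eta/(1-\gamma)^2$ when $\gamma\to1$ and $\eta/(1-\gamma)\to0$.

### B. A Domain for All Sparse Beliefs

Call the beliefs $\hat b_i^u$ *admissible* if each has at most $k$ non-zero entries, all in the support of $b_i$. They may be chosen with full knowledge of the model and unlimited computation.

*Proposition 4 (Greedy Lower Bound):* Suppose $h\ge4$, $k\ge4$, $z\ge5$, and $M\ge(k+z+h)^5$. Consider either of two cases.

- *Fixed:* $0<\eta\le1/4$, $L=\lceil h\rceil$, and the sparse beliefs do not depend on the sweep.
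- *Changing:* $0<\eta\le1/(4h)$, $L=1$, and the sparse beliefs may change in every sweep.

There is a POMDP with $z$ observations and at most $M$ actions, and a set $B$ of at most $M$ beliefs, with the following properties. The set $B$ is closed under Bayes updates, and $\eta/2\le1-\sigma\le\eta_2\le2\eta$. For all admissible sparse beliefs and any tie-breaking, greedy PBVI has error on $X=B$ of at least

$$\epsilon_t\ge c_0\,\Delta\min\Big\{h,\ h^2\eta,\ h^2\eta\sqrt{\frac{Lz\ln M}{k}}\Big\}, \tag{7}$$

where $c_0>0$ is an absolute constant.

The domain offers bets that are fair under the true belief, apart from a delayed fee. Every sparse belief sees a profit in some bet. A fixed sparse belief accumulates such apparent profits over many sweeps, much as in the boosting attack on a reused test set [16].

We first construct the bets. Random families are a standard tool for such sparsity lower bounds [17].

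*Lemma 3:* Partition $[N]$ into $q$ cells. There is a set $F\subseteq\{\pm1\}^N$ that contains $\pm\mathbf 1$, has $|F|\le11^q(N+1)^2+2$, and satisfies

$$\max_{f\in F}f\cdot y\ge\frac12\sum_{\text{cells }E}\|y_E\|_2\quad\text{for all }y\in\mathbb R^N.$$

*Proof:* Fix $y$ and draw $f$ uniformly. For a cell with $y_E\ne0$, the sum $Y=f_E\cdot y_E$ is symmetric, with $\mathbb EY^2=\|y_E\|_2^2$ and $\mathbb EY^4\le3\|y_E\|_2^4$. The Paley–Zygmund inequality gives

$$\Pr\big[Y^2\ge\tfrac14\mathbb EY^2\big]\ge\big(\tfrac34\big)^2\frac{(\mathbb EY^2)^2}{\mathbb EY^4}\ge\frac3{16}.$$

So $Y\ge\|y_E\|_2/2$ with probability at least $3/32>1/11$. The cells are independent. Hence the halfspace $\{f:f\cdot y\ge\frac12\sum_E\|y_E\|_2\}$ contains at least a fraction $11^{-q}$ of the cube.

Halfspaces in $\mathbb R^N$ have VC dimension $N+1$. By Sauer's lemma [18], they cut out at most $(2^N+1)^{N+1}\le2^{(N+1)^2}$ subsets of the cube. Thus $11^q(N+1)^2$ independent draws miss one of the required subsets with probability at most $(2/e)^{(N+1)^2}<1$. Take a successful sample and add $\pm\mathbf 1$. ■

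*Proof of Proposition 4:*

**Step 1: The domain.** Put

$$Z=z-4,\quad q=\lfloor\log_{11}M^{1/5}\rfloor,\quad n_0=\Big\lceil\frac{2k}{LZq}\Big\rceil,\quad N=qn_0.$$

Take $F$ from Lemma 3, with cells of size $n_0$. Write $\bar f$ for the mean entry of $f$. Set

$$\lambda=1-\frac1h,\quad\mu=\frac{\lambda\eta}{L},\quad\nu=\frac1h-\mu,\quad G_0=\frac{\eta}{4\sqrt{n_0}},\quad\kappa=\min\Big\{\frac1{4h},\frac{G_0}8\Big\}.$$

In both cases $\mu\le1/(4h)$, so $\nu>\mu+\kappa$. There are four kinds of states.

| Kind | States | Legal actions |
|---|---|---|
| Main | $\star$ and triples $(\ell,\omega,p)\in[L]\times[Z]\times[N]$ | $0,1,\dots,L$ |
| Middle | a copy $s'$ of each main state $s$, pairs $(\omega,p)\in[Z]\times[N]$, and $\diamond$ | all $f\in F$ |
| Key | $\mathrm{key}_f$ for each $f\in F$ | $f$ only |
| End | win, lose, doom | wait |

A legal action earns $1$ at win, $-1$ at lose, and $0$ elsewhere. An illegal action earns $-2$ and leads to lose. Thus $\Delta=3$. We keep these rewards unshifted and start from zero, which changes no greedy decision and no error.

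The main belief $b$ puts mass $1-\eta$ on $\star$ and spreads $\eta$ uniformly over the triples. *Block* $\ell$ consists of the triples with first coordinate $\ell$. The legal transitions are as follows.

- Action $0$ leads to the copy of a state drawn from $b$.
- Action $\ell\ge1$ leads to $\diamond$ with probability $\nu$, and to the copy of a uniform state of block $\ell$ with probability $\mu$. With the remaining probability $\lambda$, it sends $(\ell,\omega,p)$ to $(\omega,p)$ and sends each state outside block $\ell$ to its own copy.
- Action $f$ sends a copy $s'$ to $s$. It sends $(\omega,p)$ to win if $f(p)=1$, and to lose otherwise.
- Action $f$ sends $\diamond$ to doom, win, and lose with respective probabilities $\kappa/\nu$, $(\nu-\kappa-\mu\bar f)/(2\nu)$, and $(\nu-\kappa+\mu\bar f)/(2\nu)$.
- Action $f$ sends $\mathrm{key}_f$ to win, lose, doom, or a state drawn from $b$, each with probability $1/4$.
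- Waiting moves doom to lose with probability $1/h$, and otherwise changes nothing.

Entering a main state emits "main", and entering an end state emits its name. Entering $(\omega,p)$ emits $\omega$. All other states emit a uniform element of $[Z]$.

Let $b'$ be the copy of $b$, and let $e_s$ denote a point mass. The set $B$ consists of $b$, $b'$, the point masses on key and end states, and

$$b'_\omega=\lambda b'+\nu e_\diamond+\mu\,\mathrm{Unif}(\{\omega\}\times[N]),\qquad\omega\in[Z].$$

Since $\mu=\lambda\eta/L$, action $\ell\ge1$ at $b$ followed by observation $\omega$ gives exactly $b'_\omega$. Action $0$ gives $b'$. Every other update from $B$ gives $b$ or an end state. So $B$ is closed.

There are at least $2k$ triples, so $\eta_k(b)\ge\eta/2$. The belief $b'_\omega$ has mass $\lambda\eta+\mu\le2\eta$ outside $\star'$ and $\diamond$, so $\eta_2\le2\eta$.

With $M_0=M^{1/5}\ge13$, we have $N\le2k+q\le3M_0$ and $|F|\le16M_0^3+2$. Hence $m=|F|+L+2$ and $r=|F|+Z+5$ are both at most $M$.

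**Step 2: The greedy recursion.** Let $\psi_u$ be the vector computed for $b$ in sweep $u$, restricted to main states. We show by induction that every belief chooses a legal action and that $|\psi_u|\le h_u$. A $u$-step plan that starts illegally has value at most $-1-h_u$. In particular, $\psi_0=\psi_1=0$.

Admissibility leaves point masses unchanged. The end states are observed and lead only to end states. Their beliefs therefore always choose to wait, and attain the optimal values $h_u$, $-h_u$, and $-P_u$ at win, lose, and doom, where

$$P_u=\sum_{i<u}\gamma^i(1-\lambda^i),\qquad P_{u+1}=\gamma\lambda P_u+\gamma h_u/h. \tag{8}$$

Assume the claim for sweep $u$. If $u\ge1$, then $\psi_u$ strictly exceeds every other vector of $\Gamma^u$ at each main state, since the others start illegally there. If $u=0$, all vectors agree. So on middle states, a backup with action $f$ in sweep $u+1$ is at most the vector $\phi_f$ given by

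$$\phi_f(s')=\gamma\psi_u(s),\quad\phi_f(\omega,p)=\gamma h_uf(p),\quad\phi_f(\diamond)=-\frac{\gamma}{\nu}\big(\mu\bar fh_u+\kappa P_u\big).$$

It equals $\phi_f$ if it uses best successors for "main", win, lose, and doom. Otherwise it is strictly smaller at $\diamond$ or at every copy.

The state $\mathrm{key}_f$ produces all four of these observations. Its belief therefore chooses $f$ with best successors, which puts $\phi_f$ in $\Gamma^{u+1}$. As $\phi_f\ge-h_{u+1}$, the middle beliefs also act legally.

Now consider $b$ in sweep $u+2$. Action $0$ with greedy successors yields the constant $\gamma^2\,b\cdot\psi_u$ on main states. After action $\ell\ge1$, each $\omega\in[Z]$ has positive joint probability with $\diamond$ and with some copy, whatever the sparse belief is. The greedy successor for $\omega$ must then agree with some $\phi_{f_\omega}$ on middle states. With $\mathbf f=(f_1,\dots,f_Z)$, the resulting vector is

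$$\psi^{\ell,\mathbf f}(s)=\gamma^2C+\gamma^2\lambda\begin{cases}h_uf_\omega(p),&s=(\ell,\omega,p),\\ \psi_u(s),&s\text{ outside block }\ell,\end{cases} \tag{9}$$

where

$$C=\mu\operatorname*{avg}_{\text{block }\ell}\psi_u-\frac{\mu h_u}{Z}\sum_\omega\bar f_\omega-\kappa P_u.$$

Every choice of $\ell$ and $\mathbf f$ is available. All these candidates are bounded by $h_{u+2}$ in absolute value, so they beat every illegal action. This completes the induction.

Write $J_u=b\cdot\psi_u$. Averaging (9) under $b$ gives, for all $\ell$ and $\mathbf f$,

$$b\cdot\psi^{\ell,\mathbf f}=\gamma^2(\lambda J_u-\kappa P_u). \tag{10}$$

**Step 3: Every sparse belief sees a profit.** Let $\hat b$ be admissible for $b$, and put $y=\hat b-b$. Let $y_{\ell\omega}\in\mathbb R^N$ be the restriction of $y$ to the triples $(\ell,\omega,\cdot)$, and define

$$G=\sum_{\ell,\omega}\max_{f\in F}f\cdot y_{\ell\omega}.$$

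At least half the triples have $\hat b=0$, so $y$ has 1-norm at least $\eta/2$ on the triples. Lemma 3 and the inequality $\|y_E\|_2\ge\|y_E\|_1/\sqrt{n_0}$ give $G\ge G_0$. Since $\pm\mathbf 1\in F$ and $y$ sums to zero, we also have $G\ge|y(\star)|$.

In (9), choose the best $\mathbf f$ for each $\ell$ and then average over $\ell$. The constant term contributes nothing to a product with $y$. If $|\psi_u(\star)|\le h_u/2$, we obtain

$$\begin{aligned}
\max_{\ell,\mathbf f}y\cdot\psi^{\ell,\mathbf f}&\ge\gamma^2\lambda\Big[\Big(1-\frac1L\Big)y\cdot\psi_u+\frac{h_uG+y(\star)\psi_u(\star)}{L}\Big]\\
&\ge\gamma^2\lambda\Big[\Big(1-\frac1L\Big)y\cdot\psi_u+\frac{h_uG_0}{2L}\Big].
\end{aligned} \tag{11}$$

**Step 4: The solver keeps betting.** Put $P_{-1}=P_{-2}=0$. We prove the following for $0\le u\le t$:

1. $J_u\le0$, and $J_u=\gamma^2(\lambda J_{u-2}-\kappa P_{u-2})$ when $u\ge2$.
2. $|\psi_u(\star)|\le h_u/2$.
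3. In the fixed case, $y\cdot\psi_u\ge\gamma^2\kappa P_{u-2}$.

These hold for $u\le2$, because $\psi_0=\psi_1=\psi_2=0$. Assume them for some $1\le u\le t-2$, and let $y$ refer to sweep $u+2$. We claim that (11) strictly exceeds $\gamma^2\kappa P_u$.

In the changing case $L=1$, and $\lambda h_uG_0/2\ge3\kappa h_u>\kappa P_u$.

In the fixed case, $1-1/L\ge\lambda$ and $\lambda/L\ge3/(5h)$. By property 3 and $G_0\ge8\kappa$, expression (11) is at least

$$\gamma^2\kappa\big(\gamma^2\lambda^2P_{u-2}+2h_u/h\big)>\gamma^2\kappa P_u.$$

The last inequality follows by applying (8) twice when $u\ge2$, and from $P_1=0$ when $u=1$.

By (10), the best bet therefore has a score under $\hat b$ strictly above $\gamma^2\lambda J_u$. This is at least $\gamma^2J_u$, the score of action $0$. So the solver chooses a bet. Since (10) is the same for all bets, the chosen bet maximizes $y\cdot\psi^{\ell,\mathbf f}$. This proves properties 1 and 3 for $u+2$.

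Finally, $|C|\le(2\mu+\kappa)h_u\le1$. Hence

$$|\psi_{u+2}(\star)|\le\gamma^2(1+h_u/2)\le h_{u+2}/2,$$

which is property 2.

**Step 5: The loss.** Alternating action $0$ with any $f$ earns zero, so $V_t^*(b)\ge0$. By Step 2, the solver's value at $b$ is $J_t$. Property 1 gives

$$\epsilon_t\ge-J_t=\kappa\sum_{i=1}^{\lfloor t/2\rfloor}\gamma^{2i}\lambda^{i-1}P_{t-2i}.$$

Let $n_1=\lfloor h/4\rfloor\ge h/8$. We have $t\ge4n_1$ and $\gamma\ge\lambda$. For $i\le2n_1$,

$$\gamma^i\ge\lambda^i\ge\frac12,\qquad 1-\lambda^i=\frac1h\sum_{l<i}\lambda^l\ge\frac{i}{2h}.$$

Thus $P_u\ge n_1^2/(4h)$ for all $u\ge2n_1$. Keeping the first $n_1$ terms of the sum,

$$\epsilon_t\ge\frac{\kappa n_1^3}{16h}\ge2^{-13}\kappa h^2.$$

Moreover, $n_0\le\max\{1,4k/(LZq)\}$ and $Zq\ge(z\ln M)/120$. Substituting these into $\kappa$ proves (7). ■

To compare the bounds, take $\zeta=1/2$ and $t\le1/(1-\gamma)$, so that $h=t$. For parameters as in Proposition 4, every problem with $m,r\le M$ and $\eta_2\le2\eta$ has

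$$K=O(z\ln M),\qquad\theta(\Lambda)\le2\eta\min\{1,2\sqrt{\Lambda/k}\}.$$

Together with the trivial bound $\epsilon_t\le\Delta h$, parts (iii) and (ii) of Proposition 3 then match (7) on closed belief sets, up to absolute constants, in the fixed and changing cases respectively.

For $t\ge1/(1-\gamma)$, neither the domain nor the bound (7) depends on $t$. Every admissible greedy scheme therefore has a positive error floor on the domain of the changing case. On that same domain, the error of Algorithm 1 tends to zero in probability, by Proposition 2(c).

## V. Conclusion

The sparsity term in the σ-PBVI bound can be made to vanish at any fixed budget $k\ge1$. The method redraws its sparse beliefs and averages their scores, which costs additional memory but the same order of arithmetic per sweep. For the original algorithm, the term can be halved, and no smaller absolute coefficient is valid. For greedy backups with other support-preserving sparse beliefs, we found the optimal order of error for $t\le1/(1-\gamma)$, within the parameter ranges of Proposition 4.

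We do not claim that the rate of Algorithm 1 is optimal among all algorithms, and we have not tested it experimentally. The greedy bounds also leave two gaps: redrawn beliefs with tail mass much larger than $1/h$, and fixed beliefs run for far more than $1/(1-\gamma)$ sweeps.
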